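\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gQ}{\mathcal{Q}_\eps}
\newcommand{\gH}{\mathcal{H}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gR}{\mathcal{R}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\RR}{\mathsf{RR}}
\newcommand{\one}{\mathbf{1}}

\title{Exactly Optimal Protocols for Regression with\\
Feature-Oblivious Label Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

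\begin{document}
\maketitle

\begin{abstract}
In feature-oblivious label differential privacy (DP), a party holding the labels sends one private message to a party holding the features. We determine the asymptotically optimal error in this model, leading constant included, over \emph{all} messages. For norm-bounded least-squares regression, the minimax excess loss is an explicit function of the noisy label loss of the optimal unbiased randomizer. Bias, correlated noise and approximate DP cannot improve it. On individual distributions, however, randomizing the labels separately can lose an arbitrarily large factor. For finite label sets we identify exactly what is missing: a noisy table of counts of (true label, randomized label) pairs. Every protocol is asymptotically dominated by a label randomizer followed by such a table, simultaneously for all smooth estimands and all positive distributions with a given label prior. For binary labels, one protocol is optimal for all of these problems.
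\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy (DP) \cite{DMNS06} limits what a computation reveals about any one record. Label DP \cite{CH11} protects only the label of each training example. It suits applications such as conversion modeling in advertising, where one organization observes the features and another observes a sensitive outcome. In the \emph{feature-oblivious} model of Ghazi et al.~\cite{GKK23}, the second organization never sees the features. It sends a single DP message about its $n$ labels, and the first organization trains a model.

For regression in this model, Badanidiyuru et al.~\cite{BGK23} proposed to pass each label through the unbiased randomizer that has the least variance under the label prior. They supported this choice with experiments and a bias-variance argument. They also asked whether a little bias could do better, and suggested that approximate DP would not help their method. These questions are part of a larger one: \emph{what is the best message to send?} The model allows much more than separate randomization. The sender may release noisy sums over groups of labels, correlate its noise, or choose each query in light of earlier answers. To our knowledge, earlier optimality results either restrict attention to local randomizers or give only the order of the error (Section~\ref{sec:related}).

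We answer this question for fixed $\eps$ and growing $n$. Our lower bounds apply to every $(\eps,\delta_n)$-DP message with $\delta_n\to0$, and our protocols are $\eps$-DP.

\begin{itemize}
\item \emph{In the worst case, the optimal unbiased randomizer is the best message} (Theorem~\ref{thm:minimax}). Consider least squares with features in the unit ball, an optimal weight vector of norm at most $B$, and any bounded label prior $P$. The minimax excess loss is
\[
(1+o(1))\,\frac B4\sqrt{\frac{\E_P Y^2+2G_\eps(P)}{n}},
\]
where $G_\eps(P)$ is the value of the optimization problem of \cite{BGK23}.

\item \emph{On individual distributions, the best message is a randomizer followed by a table} (Theorem~\ref{thm:instance}). After randomizing, the sender spends a vanishing part of its budget on the counts of (true label, randomized label) pairs. We give a formula for the resulting error and prove that these protocols dominate all others. They can beat every local protocol by an arbitrarily large factor, even if the local protocol is interactive and sees the features (Corollary~\ref{cor:separation}).
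\end{itemize}

Both lower bounds come from one finite-sample inequality (Theorem~\ref{thm:reduction}). It associates with any message a single label randomizer, which controls the Fisher information of the message for every way in which the features may depend on the labels.

\paragraph{Organization.}
Section~\ref{sec:prelims} fixes the model. Section~\ref{sec:protocols} states the main theorems and explains their proofs, and Section~\ref{sec:binary} evaluates the optimal error for binary labels. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists open questions. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelims}

The examples $(X_i,Y_i)$, $i\in[n]$, are drawn independently from a distribution $D$ on $\gX\times\gY$. Here $\gX$ is a standard Borel space, and $\gY\subset\R$ is compact with at least two points. The \emph{prior} $P$ is the law of $Y$, and we take $\gY$ to be its support. When $\gY$ is finite, $k:=|\gY|$. The parameter $\eps>0$ is fixed throughout.

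\begin{definition}[DP; \cite{DMNS06,DR14}]
A randomized map $M$ on $\gY^n$ is \emph{$(\eps,\delta)$-DP} if $\Pr[M(y)\in A]\le e^\eps\Pr[M(y')\in A]+\delta$ for all measurable $A$ and all $y,y'$ differing in one coordinate. We write $\eps$-DP when $\delta=0$. A \emph{randomizer} is a randomized map on $\gY$.
\end{definition}

\begin{definition}[Feature-oblivious protocol; \cite{GKK23}]
The \emph{labels party} sends an $(\eps,\delta)$-DP message $M=M(Y_{1:n})$. The \emph{features party} computes its output from $X_{1:n}$ and $M$.
\end{definition}

The message may have any length. Shared randomness and the coins of the features party can be included in it, so we take the output to be a function of $(X_{1:n},M)$.

\begin{definition}[Optimal unbiased randomizer; \cite{BGK23}]
A randomizer with real output $Z$ is \emph{unbiased} if $\E[Z\mid Y=y]=y$ for all $y\in\gY$. Its \emph{noisy label loss} is $\frac12\E(Z-Y)^2$, where $Y\sim P$. Let $G_\eps(P)$ be the infimum of this loss over unbiased $\eps$-DP randomizers, and put
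\[
\sigma_\eps(P)^2:=\E_P Y^2+2G_\eps(P)=\inf \E Z^2 .
\]
\end{definition}

\begin{definition}[Staircase randomizers; \cite{KOV16}]
Let $\gY$ be finite. For $z\subseteq\gY$, define $v_z\in\R^\gY$ by $v_z(y)=e^\eps$ for $y\in z$ and $v_z(y)=1$ otherwise. The set $\gQ$ consists of the randomizers of the form $Q(z\mid y)=c_z v_z(y)$, where $c_z\ge0$ and $\sum_z c_zv_z=\one$.
\end{definition}

The set $\gQ$ is a compact polytope, and its members are $\eps$-DP. It contains randomized response $\RR$ \cite{War65}, whose outputs are the singletons. We also view $Q$ as a matrix with $k$ rows and one column for each output of positive probability.

\section{Label-DP Protocols}\label{sec:protocols}

\subsection{From Arbitrary Messages to Randomizers}

Let $\gY$ be finite and $Q\in\gQ$. Draw $(X,Y)\sim D$ and then $Z\sim Q(\cdot\mid Y)$. Once $Z$ has been sent, one party can evaluate functions of $(X,Z)$ and the other can evaluate functions of $(Y,Z)$. This suggests the space
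\[
\gH:=\{a(X,Z)+b(Y,Z)\ :\ a,b\text{ square integrable}\}.
\]
It is closed in $L^2$, since the functions $b$ form a finite-dimensional space. Let $\Pi$ be the orthogonal projection onto $\gH$. For a function $s(X,Y)$, define
\[
J_D(Q;s):=\E(\Pi s)^2 .
\]

If $s$ is the score of a parametric model, then the Fisher information available to the features party is the second moment of $\E[\sum_i s(X_i,Y_i)\mid X_{1:n},M]$. Our first result bounds it.

\begin{theorem}\label{thm:reduction}
Let $\gY$ be finite. For every $(\eps,\delta)$-DP message $M$ on $\gY^n$ and every prior $P$, there is a randomizer $Q_{M,P}\in\gQ$, depending continuously on $P$, with the following property. For every feature space, every $D$ with prior $P$, and every bounded $s$ with $\E_Ds=0$,
\[
\frac1n\,\E\Big(\E\Big[\sum_{i=1}^n s(X_i,Y_i)\,\Big|\,X_{1:n},M\Big]\Big)^2
\ \le\ J_D(Q_{M,P};s)+\frac{k^2e^\eps\,\delta}{1-e^{-\eps}}\,\E_Ds^2 .
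\]
\end{theorem}

The difficulty is that the features are side information about the labels. They may help the features party to decode a message that mixes many labels, so the information need not split into a sum over examples. We instead bound the information that is \emph{lost}. Given the labels and the message, the features are independent, and the loss is at least the sum of $n$ one-variable projections. In the $i$th projection, the estimate of the features party is averaged over the other features. This average does not depend on $Y_i$ once $M$ and the other labels are fixed, which leaves a problem about a single label. The proof is in Appendix~\ref{apx:reduction}.

\subsection{The Optimal Unbiased Randomizer Is Minimax}

For $w\in\R^d$, let $\gL_D(w):=\frac12\E_D(\langle w,X\rangle-Y)^2$. Let $\mathcal C_d(P,B)$ be the set of distributions with prior $P$ such that $X\in\R^d$, $\|X\|\le1$, and $\gL_D$ has a minimizer $w^*$ with $\|w^*\|\le B$. The linear model need not be well specified. The dimension-free minimax excess loss is
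\[
\gE_n:=\sup_d\ \inf_{(\eps,\delta_n)\text{-DP protocols}}\ \sup_{D\in\mathcal C_d(P,B)}\ \E\,\gL_D(\hat w)-\gL_D(w^*).
\]

\begin{theorem}\label{thm:minimax}
For every prior $P$, discrete or not, every $B>0$, and every sequence $\delta_n\to0$,
\[
\gE_n=(1+o(1))\,\frac{B\,\sigma_\eps(P)}{4\sqrt n}.
\]
The upper bound is attained, uniformly in $d$, by applying an unbiased $\eps$-DP randomizer with noisy label loss $G_\eps(P)+o(1)$ to each label and running ridge regression. If $\gY$ is finite and known, the protocol need not know $P$.
\end{theorem}

Thus the objective proposed in \cite{BGK23} determines the exact worst-case cost of feature-oblivious privacy in this problem.

For the lower bound, we choose a function $h$ of the label that is correlated with $Y$ but is transmitted poorly by $Q_{M,P}$. If no such function existed, the outputs of $Q_{M,P}$ could be relabeled to give an unbiased randomizer better than the optimal one. We then correlate each of $\Theta(\sqrt n)$ feature coordinates weakly with $h(Y)$. When $\E_PY=0$, these instances are well specified, and the lower bound also holds for nonlinear predictors. Appendix~\ref{apx:minimax} has the details.

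\subsection{Optimal Protocols for Every Distribution}

In the hard instances above, the features say little about the labels. When they say more, one can do better. Suppose that $X$ is real, the goal is $\E[XY]$, and $Z$ is an unbiased noisy label. The usual estimate averages $XZ=XY+X(Z-Y)$. Put $m(y)=\E[X\mid Y=y]$. The term $m(Y)(Z-Y)$ has mean zero, and subtracting it reduces the noise to $(X-m(Y))(Z-Y)$. The labels party does not know $m$. However, the table of counts of the pairs $(Y_i,Z_i)$ determines $\sum_i m(Y_i)(Z_i-Y_i)$ for every $m$. The table is needed only to accuracy $o(\sqrt n)$, so it costs only $o(1)$ privacy budget. This leads to Algorithm~\ref{alg:rt}. For the rest of this section, $\gY$ is finite.

\begin{algorithm}[t]
\caption{$\mathsf{RandomizeAndTabulate}_Q$}\label{alg:rt}
\begin{algorithmic}
\STATE {\bf Parameters:} A randomizer $Q\in\gQ$ and an arbitrary label $y_\circ\in\gY$.
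\STATE {\bf Input:} Labels $y_1,\dots,y_n$.
\STATE $n_0\gets\lceil\sqrt n\,\rceil$, \quad $\gamma\gets n^{-1/4}$, \quad $\eps'\gets\gamma(1-e^{-\eps})$
\STATE For $i\le n_0$, draw $Z_i\sim Q(\cdot\mid y_i)$.
\STATE For $i>n_0$, draw $Z_i\sim Q_\gamma(\cdot\mid y_i):=(1-\gamma)\,Q(\cdot\mid y_i)+\gamma\,Q(\cdot\mid y_\circ)$.
\STATE For each $(y,z)$, set $T_{y,z}\gets|\{i>n_0: y_i=y,\ Z_i=z\}|+\mathrm{Lap}(2/\eps')$, with independent noise.
\RETURN $(Z_1,\dots,Z_n)$ and $T$.
\end{algorithmic}
\end{algorithm}

\paragraph{Estimands and risk.}
A \emph{smooth estimand} has the form $\theta(D)=F(\E_D\phi)$, where $\phi:\gX\times\gY\to\R^p$ is bounded and $F:\R^p\to\R^m$ is $C^2$ with bounded first and second derivatives. Its \emph{influence function} at $D$ is $\psi=F'(\E_D\phi)(\phi-\E_D\phi)$. One example is the test loss of a fixed model. Another is the least-squares weight vector, when $X$ is bounded and the eigenvalues of $\E XX^\top$ are bounded away from zero. For finite $\gX$, every $C^2$ function of $D$ is locally of this form.

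As usual in efficiency theory, we measure the error on a shrinking neighborhood of $D$. This excludes estimators that simply guess $\theta(D)$. Let
\[
\gR_n(D):=\sup_{D':\ |dD'/dD-1|\le n^{-1/4}}\ n\,\E_{D'}\|\hat\theta-\theta(D')\|^2 .
\]
For scalar $\psi$, define
\begin{equation}\label{eq:V}
V_D(Q;\psi):=\inf\big\{\Var(g)\ :\ g\in\gH,\ \ \E[g\mid X,Y]=\psi(X,Y)\big\},
\end{equation}
with $\inf\emptyset=\infty$. For vector $\psi$, sum over the coordinates. Call $D$ \emph{positive} if $D(y\mid x)>0$ for all $y$ and almost all $x$.

\begin{theorem}\label{thm:instance}
Let $\gY$ be finite.
\begin{enumerate}
\item[(a)] Fix a prior $P$ and $(\eps,\delta_n)$-DP messages $M_n$ with $\delta_n\to0$. Every subsequence has a further subsequence along which the following holds for a single $Q\in\gQ$. For every feature space, every $D$ with prior $P$, every smooth estimand, and all estimators based on $(X_{1:n},M_n)$,
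\[
\liminf\gR_n(D)\ \ge\ V_D(Q;\psi).
\]
\item[(b)] Let $Q\in\gQ$ have rank $k$. Algorithm~\ref{alg:rt} is $\eps$-DP. For every feature space and every smooth estimand, there is an estimator, not depending on $D$, that uses this message and satisfies
\[
\lim\gR_n(D)=V_D(Q;\psi)\qquad\text{for every positive }D.
\]
\item[(c)] For all $Q\in\gQ$ and $\eta\in(0,1)$, the randomizer $Q'=(1-\eta)Q+\eta\,\RR$ has rank $k$, and $V_D(Q';\psi)\le V_D(Q;\psi)/(1-\eta)$ for all $D$ and $\psi$.
\end{enumerate}
\end{theorem}

The order of the quantifiers in (a) matters. The randomizer is determined before the features and the estimand are specified, as it must be if the labels party is to use it. The three parts together show that any protocol can be replaced by one instance of Algorithm~\ref{alg:rt} on all these problems at once, at a cost of a factor arbitrarily close to $1$. In particular, the best asymptotic risk at a positive $D$ is exactly $\inf_{Q\in\gQ}V_D(Q;\psi)$. This is a finite-dimensional convex program, by Lemma~\ref{lem:duality}. We prove the theorem in Appendix~\ref{apx:instance}.

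\section{Evaluation for Binary Labels}\label{sec:binary}

With two labels, no choice of randomizer remains and the optimal error has a closed form. Put $\kappa:=e^\eps/(e^\eps-1)^2$.

\begin{corollary}\label{cor:binary}
Let $\gY=\{y_0,y_1\}$ and $\delta_n\to0$. For every positive $D$ and every smooth estimand, every sequence of $(\eps,\delta_n)$-DP protocols satisfies
\[
\liminf\gR_n(D)\ \ge\ \E\|\psi\|^2+\kappa\,\E\big\|\Delta(X)-\E[\Delta(X)\mid Y]\big\|^2,
\]
where $\Delta(x):=\psi(x,y_1)-\psi(x,y_0)$. The single message $\mathsf{RandomizeAndTabulate}_\RR$ attains equality for all of these problems.
\end{corollary}

The first term is the non-private risk. The second shows that privacy noise is paid only on the part of $\Delta(X)$ that the label does not explain.

We compare this with \emph{local} protocols, in which each label is held by a different user and the transcript is $\eps$-DP. We allow the users to see all features and to interact arbitrarily.

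\begin{corollary}\label{cor:separation}
Let $X,Y$ be uniform on $\{-1,1\}$ with correlation $\rho\in(-1,1)$, and let $\theta=\E[XY]$ be the least-squares slope. The optimal asymptotic risk of feature-oblivious protocols is
\[
(1-\rho^2)+4\kappa\,(1-\rho^2),
\]
whereas every sequence of local protocols has $\liminf\gR_n(D)\ge(1-\rho^2)+4\kappa$.
\end{corollary}

For every $\eps$, the ratio is unbounded as $\rho\to1$. At $\eps=1$ and $\rho=0.98$, the two values are about $0.185$ and $3.72$, so local protocols need about $20$ times as many examples. Both corollaries are proved in Appendix~\ref{apx:binary}.

\section{Related Work}\label{sec:related}

Label randomizers that use a prior were developed for classification in \cite{GGK21} and for regression in \cite{GKK23,BGK23,LH26}. These works optimize a criterion for one noisy label. Theorem~\ref{thm:minimax} connects the criterion of \cite{BGK23} to the loss of the trained model. Bounds on the order of that loss are known for nonparametric problems under local and central label DP \cite{ZMS25}, and for convex optimization under local label DP \cite{CGK26}. Corollary~\ref{cor:separation} shows that local lower bounds do not transfer to the feature-oblivious model in general.

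Exact optimality is known for several local problems. Asi et al.~\cite{AFT22} settled unbiased mean estimation on the sphere. For an interval, Baek et al.~\cite{BKC26} give numerical certificates, and Park et al.~\cite{PYL27} give a closed form for $\eps\le0.712$. Steinberger \cite{Ste24} and Amorino and Gloter \cite{AG25} study efficiency through the randomizer that maximizes Fisher information. In these works no mechanism has access to several raw records. For data split between two parties, McGregor et al.~\cite{MMP10} proved lower bounds for inner products. Auddy et al.~\cite{ACC26} use Fisher information to find regression rates up to logarithmic factors when both parties require privacy.

Several of our ingredients come from elsewhere. Han and Amari \cite{HA95} studied estimation under communication constraints with schemes that send a compressed sequence together with its joint type with the source. Algorithm~\ref{alg:rt} is a private counterpart of that idea, and our estimator uses the classical device of adding a term with conditional mean zero \cite{RRZ94}. Extracting a one-user randomizer by averaging over the other users appears in \cite{AFT22}, for unbiased local protocols. The staircase decomposition is from \cite{KOV16}, and conversions from approximate to pure local DP appear in \cite{BNS18}. We also use H\'ajek's projection \cite{Haj68}, Pinsker's nearly Gaussian priors \cite{Pin80}, the van Trees inequality \cite{GL95}, and the duality between scores and influence functions \cite{vdV91}. The main new step is Theorem~\ref{thm:reduction}.

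\section{Conclusion}\label{sec:conclusion}

We found the optimal asymptotic error of feature-oblivious label DP in two senses. The optimal unbiased randomizer is minimax for norm-bounded least squares. A randomizer followed by a noisy table is optimal distribution by distribution.

\paragraph{Discussion.}
Our results address two points raised in \cite{BGK23}. Approximate DP gives no first-order gain, however slowly $\delta_n$ vanishes. Biased label noise gives no first-order gain in the worst case. In Theorem~\ref{thm:minimax}, the features party makes the whole trade-off between bias and variance, through regularization.

\paragraph{Limitations and future work.}
Our asymptotic statements keep $\eps$ and the prior fixed. They do not rule out gains from bias at moderate $n$, or when $\eps$ shrinks with $n$. Theorem~\ref{thm:instance} needs a finite label set and an estimand of fixed dimension, and its upper bound needs positivity. The table requires a party that holds the true labels. Finally, $\gQ$ has $2^k$ coordinates, and we leave open whether the best $Q$ for a regression problem can be found in time polynomial in $k$.

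\begin{thebibliography}{DMNS06}\small
\bibitem[ACC26]{ACC26} A.~Auddy, T.~T.~Cai, and A.~Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230.
\bibitem[AFT22]{AFT22} H.~Asi, V.~Feldman, and K.~Talwar. Optimal algorithms for mean estimation under local differential privacy. \emph{ICML}, 2022.
\bibitem[AG25]{AG25} C.~Amorino and A.~Gloter. Factorization by extremal privacy mechanisms: new insights into efficiency. arXiv:2507.21769.
\bibitem[BGK+23]{BGK23} A.~Badanidiyuru, B.~Ghazi, P.~Kamath, R.~Kumar, E.~Leeman, P.~Manurangsi, A.~V.~Varadarajan, and C.~Zhang. Optimal unbiased randomizers for regression with label differential privacy. \emph{NeurIPS}, 2023.
\bibitem[BKC26]{BKC26} I.~Baek, M.~Kim, and Y.~D.~Chung. Certifiably optimal mechanisms for numerical data under local differential privacy. arXiv:2510.11116, 2026 version.
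\bibitem[BNS18]{BNS18} M.~Bun, J.~Nelson, and U.~Stemmer. Heavy hitters and the structure of local privacy. \emph{PODS}, 2018.
\bibitem[CGK+26]{CGK26} L.~Chua, B.~Ghazi, R.~Kumar, P.~Manurangsi, Z.~Sun, and C.~Zhang. Convex optimization with local label differential privacy: tight bounds in all privacy regimes. arXiv:2605.10200.
\bibitem[CH11]{CH11} K.~Chaudhuri and D.~Hsu. Sample complexity bounds for differentially private learning. \emph{COLT}, 2011.
\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[DR14]{DR14} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem[GGK+21]{GGK21} B.~Ghazi, N.~Golowich, R.~Kumar, P.~Manurangsi, and C.~Zhang. Deep learning with label differential privacy. \emph{NeurIPS}, 2021.
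\bibitem[GKK+23]{GKK23} B.~Ghazi, P.~Kamath, R.~Kumar, E.~Leeman, P.~Manurangsi, A.~V.~Varadarajan, and C.~Zhang. Regression with label differential privacy. \emph{ICLR}, 2023.
\bibitem[GL95]{GL95} R.~D.~Gill and B.~Y.~Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem[H\'aj68]{Haj68} J.~H\'ajek. Asymptotic normality of simple linear rank statistics under alternatives. \emph{Ann. Math. Statist.}, 1968.
\bibitem[HA95]{HA95} T.~S.~Han and S.~Amari. Parameter estimation with multiterminal data compression. \emph{IEEE Trans. Inf. Theory}, 1995.
\bibitem[KOV15]{KOV15} P.~Kairouz, S.~Oh, and P.~Viswanath. Secure multi-party differential privacy. \emph{NIPS}, 2015.
\bibitem[KOV16]{KOV16} P.~Kairouz, S.~Oh, and P.~Viswanath. Extremal mechanisms for local differential privacy. \emph{JMLR}, 2016.
\bibitem[LH26]{LH26} H.~Liu and R.~Huang. RPWithPrior: label differential privacy in regression. arXiv:2601.22625.
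\bibitem[MMP+10]{MMP10} A.~McGregor, I.~Mironov, T.~Pitassi, O.~Reingold, K.~Talwar, and S.~Vadhan. The limits of two-party differential privacy. \emph{FOCS}, 2010.
\bibitem[Pin80]{Pin80} M.~S.~Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 1980.
\bibitem[PYL27]{PYL27} H.-Y.~Park, S.-M.~Yoon, and S.-H.~Lee. Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.
\bibitem[RRZ94]{RRZ94} J.~M.~Robins, A.~Rotnitzky, and L.~P.~Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 1994.
\bibitem[Ste24]{Ste24} L.~Steinberger. Efficiency in local differential privacy. \emph{Ann. Statist.}, 2024.
\bibitem[Tro15]{Tro15} J.~A.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem[vdV91]{vdV91} A.~van der Vaart. On differentiable functionals. \emph{Ann. Statist.}, 1991.
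\bibitem[War65]{War65} S.~L.~Warner. Randomized response: a survey technique for eliminating evasive answer bias. \emph{JASA}, 1965.
\bibitem[ZMS+25]{ZMS25} P.~Zhao, C.~Ma, L.~Shen, S.~Wang, and R.~Fan. On theoretical limits of learning with label differential privacy. arXiv:2502.14309.
\end{thebibliography}

\appendix

\section{Fisher Information of an Arbitrary Message}\label{apx:reduction}

Fix $D$ and $s$. For $q\in\R_{\ge0}^\gY$, define
\[
r(q):=\inf_{a,b\text{ bounded}}\ \E_D\big[q_Y\,(s(X,Y)-a(X)-b(Y))^2\big].
\]
This is an infimum of linear functions of $q$ with nonnegative coefficients. Hence $r$ is nonnegative, upper semicontinuous, nondecreasing, positively homogeneous and superadditive. Also $r(\one)\le\E s^2$.

In the definition of $\gH$, the functions $a(\cdot,z)$ and $b(\cdot,z)$ can be chosen separately for each $z$. So for $Q\in\gQ$ with weights $c_z$,
\begin{equation}\label{eq:affine}
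R_D(Q;s):=\E(s-\Pi s)^2=\sum_z c_z\,r(v_z),\qquad J_D(Q;s)=\E s^2-R_D(Q;s).
\end{equation}
In particular, $J_D(Q;s)$ is affine in $Q$, and
\begin{equation}\label{eq:lipschitz}
|J_D(Q;s)-J_D(Q';s)|\le e^\eps\,\|c-c'\|_1\,\E s^2 .
\end{equation}

We first treat a single label. Let $C:=k^2e^\eps/(1-e^{-\eps})$.

\begin{lemma}\label{lem:staircase}
Consider an $(\eps,\delta)$-DP randomizer that has density $q_y(u)$ on input $y$, with respect to a finite measure $\mu$. There is $Q\in\gQ$ such that, for all $D$ and $s$,
\[
\int r(q(u))\,d\mu(u)\ \ge\ R_D(Q;s)-C\delta\,\E s^2 .
\]
\end{lemma}

\begin{proof}
Put $q'_y:=\max\{q_y,\ e^{-\eps}\max_{y'}q_{y'}\}$. By DP,
\[
\eta_y:=\int(q'_y-q_y)\,d\mu\le\sum_{y'}\int(q_{y'}-e^\eps q_y)_+\,d\mu\le k\delta .
\]
Let $\eta:=k\delta/(1-e^{-\eps})$. Adjoin a point of $\mu$-mass one, at which $q=0$ and $q'_y=\eta-\eta_y\in[e^{-\eps}\eta,\eta]$. Now $q\le q'$ and $\max_yq'_y\le e^\eps\min_yq'_y$ everywhere, and $\int q'_y\,d\mu=1+\eta$ for all $y$.

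Where $q'\neq0$, let $y^*$ minimize $q_y/q'_y$, and let $t$ be the minimum. Then $r(q)\ge t\,r(q')$ and $r(q')\le e^\eps q'_{y^*}\,r(\one)$. Therefore
\[
r(q')-r(q)\le(1-t)\,r(q')\le e^\eps r(\one)\sum_y(q'_y-q_y).
\]
Integrating gives $\int r(q)\,d\mu\ge\int r(q')\,d\mu-C\delta\,\E s^2$.

Where $q'\ne0$, the vector $q'/\min_yq'_y$ lies in the cube $[1,e^\eps]^\gY$, whose vertices are the $v_z$. Rounding its coordinates independently and without bias gives measurable $c_z(u)\ge0$ with $q'(u)=\sum_zc_z(u)v_z$. Elsewhere set $c_z(u)=0$. The weights $c_z:=(1+\eta)^{-1}\int c_z(u)\,d\mu$ define some $Q\in\gQ$, which does not depend on $D$ or $s$. By superadditivity, $\int r(q')\,d\mu\ge(1+\eta)\sum_zc_zr(v_z)\ge R_D(Q;s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Fix $i$ and the other labels $y_{-i}$. The map $y_i\mapsto M(y_i,y_{-i})$ is an $(\eps,\delta)$-DP randomizer, and it has densities with respect to the sum of its $k$ output laws. Let $Q_{i,y_{-i}}$ be given by Lemma~\ref{lem:staircase}, and define
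\[
Q_{M,P}:=\frac1n\sum_{i=1}^n\ \sum_{y_{-i}}P^{n-1}(y_{-i})\,Q_{i,y_{-i}}\ \in\gQ .
\]
This is a polynomial in $P$.

Let $S:=\sum_is(X_i,Y_i)$, and write $\E[S\mid X_{1:n},M]=f(X_{1:n},M)$ with $f$ bounded. Put $W:=S-f(X_{1:n},M)$, so that $\E f^2=n\,\E s^2-\E W^2$. By \eqref{eq:affine}, it suffices to show
\begin{equation}\label{eq:goal}
\E W^2\ge n\,R_D(Q_{M,P};s)-nC\delta\,\E s^2 .
\end{equation}

The message is independent of the features given the labels. Hence, given $(Y_{1:n},M)$, the $X_i$ are independent with laws $D(\cdot\mid Y_i)$. The variables
\[
W_i:=\E[W\mid X_i,Y_{1:n},M]-\E[W\mid Y_{1:n},M]
\]
are therefore orthogonal. They also satisfy $\E[WW_i]=\E W_i^2$. Expanding $\E(W-\sum_iW_i)^2\ge0$ gives $\E W^2\ge\sum_i\E W_i^2$.

Define
\[
a_i(x;y_{-i},u):=\int f\big((x,x_{-i}),u\big)\prod_{j\ne i}D(dx_j\mid y_j),
\]
where $x$ occupies position $i$. This function does not involve $y_i$. By the conditional independence above,
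\[
W_i=s(X_i,Y_i)-a_i(X_i;Y_{-i},M)-b_i(Y_i;Y_{-i},M)
\]
for a bounded function $b_i$.

Now condition on $Y_{-i}=y_{-i}$. The pair $(X_i,Y_i)$ still has law $D$. Given this pair, $M$ has the density $q_{Y_i}(u)$ of the randomizer $M(\cdot,y_{-i})$. Thus
\begin{align*}
\E[W_i^2\mid Y_{-i}=y_{-i}]
&=\int\E_D\Big[q_Y(u)\big(s(X,Y)-a_i(X;y_{-i},u)-b_i(Y;y_{-i},u)\big)^2\Big]d\mu(u)\\
&\ge\int r(q(u))\,d\mu(u)\ \ge\ R_D(Q_{i,y_{-i}};s)-C\delta\,\E s^2 .
\end{align*}
Average over $y_{-i}$ and sum over $i$. Since $R_D$ is linear in $Q$, this gives \eqref{eq:goal}.
\end{proof}

\section{Tools for the Lower Bounds}\label{apx:tools}

\begin{lemma}\label{lem:stability}
Write $\|\cdot\|$ for the norm of $L^2(D)$. Suppose that $|dD'/dD-1|\le\eta\le1$ and $\|s'-s\|\le\eta\|s\|$. Then $J_{D'}(Q;s')\le J_D(Q;s)+10\eta\|s\|^2$ for all $Q\in\gQ$.
\end{lemma}

\begin{proof}
We have $\E_{D'}s'^2\le(1+\eta)^3\|s\|^2\le(1+7\eta)\|s\|^2$. The function $R_D(Q;\cdot)^{1/2}$ is the distance to a subspace, so $R_D(Q;s')\ge R_D(Q;s)-2\eta\|s\|^2$. Hence $R_{D'}(Q;s')\ge(1-\eta)R_D(Q;s')\ge R_D(Q;s)-3\eta\|s\|^2$. Subtract the two bounds.
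\end{proof}

\begin{lemma}\label{lem:duality}
For scalar $\psi\in L^2(D)$, we have $V_D(Q;\psi)=\sup_s\{2\,\E[\psi s]-J_D(Q;s)\}$, where $s$ ranges over bounded functions of $(X,Y)$ with mean zero. In particular, $V_D(Q;\psi)$ is convex in $Q$.
\end{lemma}

\begin{proof}
We may assume $\E\psi=0$. If $g$ is feasible in \eqref{eq:V}, then $\E[\psi s]=\E[gs]=\E[g\,\Pi s]$. So $2\E[\psi s]-\E(\Pi s)^2\le\E g^2=\Var(g)$.

Conversely, suppose that the supremum is $v<\infty$. Rescaling $s$ shows that $(\E[\psi s])^2\le v\,\E(\Pi s)^2$. Thus $\Pi s\mapsto\E[\psi s]$ is a well-defined linear functional of norm at most $\sqrt v$. Let $g$ represent it in the closure of $\{\Pi s\}$. Then $g\in\gH$ and $\E g^2\le v$. Also $\E g=0$, because $\gH$ contains the constants and so $\E\,\Pi s=0$. Finally, $\E[gs]=\E[g\,\Pi s]=\E[\psi s]$ for every $s$, which gives $\E[g\mid X,Y]=\psi$.
\end{proof}

\paragraph{The van Trees inequality \cite{GL95}.}
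Let a parameter $\omega$ be drawn from a compactly supported $C^1$ density $\pi$ with finite Fisher information. Suppose that, near the support of $\pi$, the density of the observation is bounded above and away from zero, and has bounded continuous derivatives in $\omega$. Let $I_e(\omega)$ be its Fisher information in a fixed direction $e$. Then for every real $C^1$ function $\tau$ and every estimator $\hat\tau$,
\begin{equation}\label{eq:vt}
\E(\hat\tau-\tau(\omega))^2\ \ge\ \frac{(\E\,\partial_e\tau(\omega))^2}{\E\,I_e(\omega)+\int(\partial_e\pi)^2/\pi}.
\end{equation}
In our models, $dD_\omega/dD_0$ is a polynomial in $\omega$ with bounded coefficients, and it is bounded away from zero. The density of $(X_{1:n},M)$ is a conditional expectation of a product of such terms, so it has the same properties. Its score is the conditional expectation of the sum of the individual scores. Hence \eqref{eq:vt} applies, and Theorem~\ref{thm:reduction} bounds $I_e(\omega)$.

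\section{Minimax Excess Loss}\label{apx:minimax}

We prove Theorem~\ref{thm:minimax}. Write $\sigma=\sigma_\eps(P)$ and $\Sigma=\E XX^\top$. The excess loss of $\hat w$ equals $\frac12\|\Sigma^{1/2}(\hat w-w^*)\|^2$. We will use the fact that a number in $[-L,L]$ has an unbiased $\eps$-DP randomizer with the two outputs $\pm L\coth(\eps/2)$. In particular, $0<\sigma<\infty$.

\subsection{Lower Bound}

\begin{lemma}\label{lem:h}
Let $\gY$ be finite and $Q\in\gQ$. There is $h:\gY\to\R$ with $\E[h(Y)Y]=1$ and $\E(\E[h(Y)\mid Z])^2\le\sigma^{-2}$.
\end{lemma}

\begin{proof}
Let $Kh:=\E[h(Y)\mid Z]$. This map acts between finite-dimensional $L^2$ spaces, and its adjoint is $K^*c=\E[c(Z)\mid Y]$. If $Y$ is not orthogonal to $\ker K$, a suitable $h\in\ker K$ works.

Otherwise $Y\in(\ker K)^\perp=\operatorname{range}(K^*K)$, say $Y=K^*Kh_0$. Then $(Kh_0)(Z)$ is the output of an unbiased $\eps$-DP randomizer. So $t:=\E(Kh_0)^2\ge\sigma^2$. Since $\E[h_0(Y)Y]=t$, the function $h=h_0/t$ works.
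\end{proof}

\paragraph{Finite label sets.}
Take $d=\lceil B\sqrt n/\sigma\rceil$, and consider any sequence of protocols in these dimensions. By compactness, it suffices to prove the bound along subsequences on which $Q_{M_n,P}$ converges to some $Q$. Let $h$ be given by Lemma~\ref{lem:h} for this $Q$.

Under $D_0$, let $X$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$ and independent of $Y\sim P$. For small $\|w\|_\infty$, define
\[
\frac{dD_w}{dD_0}(x,y):=1+\langle w,x\rangle\,h(y).
\]
The distribution $D_w$ has prior $P$, and it satisfies $\Sigma=I/d$ and $\E[XY]=w/d$. So $w^*=w$, and the excess loss is $\|\hat w-w\|^2/(2d)$.

The score for $w_j$ at $w=0$ is $s_j=X_jh(Y)$, with $\E s_j^2=O(1/d)$. Under $D_0$, the variable $X_j(h(Y)-\E[h(Y)\mid Z])$ has mean zero given $(X,Z)$ and also given $(Y,Z)$. Hence $\Pi s_j=X_j\E[h(Y)\mid Z]$, and $J_{D_0}(Q;s_j)\le1/(d\sigma^2)$. At a general $w$, the score is $s_j/(1+\langle w,x\rangle h(y))$. By Theorem~\ref{thm:reduction}, Lemma~\ref{lem:stability} and \eqref{eq:lipschitz}, the Fisher information of $(X_{1:n},M_n)$ for $w_j$ satisfies
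\[
I_j(w)\le\frac nd\,\big(\sigma^{-2}+o(1)\big),
\]
uniformly over $j$ and over $\|w\|_\infty=O(d^{-1/2})$.

Fix $\eta>0$. Choose a compactly supported $C^1$ density $\pi$ on $\R$ with second moment less than $1$ and Fisher information at most $1+\eta$. A smooth truncation of a Gaussian with variance slightly below $1$ has these properties. Let $w_j=Bu_j/\sqrt d$, where the $u_j\sim\pi$ are independent. We may assume $\|\hat w\|\le B$, since projecting onto this ball does not increase the error when $\|w\|\le B$. By \eqref{eq:vt},
\[
\E\,\frac{\|\hat w-w\|^2}{2d}\ \ge\ \frac12\Big(\frac nd\big(\sigma^{-2}+o(1)\big)+\frac{(1+\eta)d}{B^2}\Big)^{-1}
=\frac{B\sigma}{(4+2\eta+o(1))\sqrt n}.
\]
The event $\|w\|>B$ has probability $o(1)$, by the law of large numbers. The excess loss is always $O(1/d)$, so this event contributes $o(n^{-1/2})$. Outside it, $D_w\in\mathcal C_d(P,B)$. Letting $\eta\to0$ proves the lower bound.

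If $\E Y=0$, we may replace $h$ by $h-\E h$ in Lemma~\ref{lem:h}. Then $X$ is uniform under $D_w$, and $\E[Y\mid X]=\langle w,X\rangle$. Any predictor is then no better than its odd part, which is linear on $\{\pm e_j\}$. So the bound holds for arbitrary predictors in this case.

\paragraph{General label sets.}
Fix a small $\beta>0$. Partition $\gY$ into the nearest-point cells of a maximal $(\beta/2)$-separated subset. There are finitely many cells, and each has positive mass and diameter at most $\beta$. Let $\bar y(y)$ be the mean of $P$ on the cell of $y$, and let $\bar P$ be the law of $\bar y(Y)$.

A labels party holding labels with prior $\bar P$ can independently resample each one from $P$ within its cell, and then run a protocol designed for $P$. This preserves DP. It also preserves $\Sigma$ and $\E[XY]$, and hence $w^*$ and the excess loss. The finite case therefore gives $\liminf\sqrt n\,\gE_n\ge B\sigma_\eps(\bar P)/4$.

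To compare the two priors, let $\bar Z$ be an unbiased $\eps$-DP randomization of $\bar y(y)$. Let $Z'$ be the two-output randomization of $y-\bar y(y)\in[-\beta,\beta]$. Output $\bar Z/(1-t)$ with probability $1-t$, and $Z'/t$ with probability $t$. This randomizer is $\eps$-DP and unbiased for $y$. Its second moment is $\E\bar Z^2/(1-t)+\beta^2\coth^2(\eps/2)/t$. Optimizing over $t$ and $\bar Z$ gives $\sigma\le\sigma_\eps(\bar P)+\beta\coth(\eps/2)$. Now let $\beta\to0$.

\subsection{Upper Bound}

Let the $Z_i$ be unbiased noisy labels with $\E Z^2=\sigma^2+o(1)$. By DP, $\E[Z^2\mid Y=y]\le e^\eps\E Z^2$ for every $y$. Put
\[
\lambda:=\frac{\sigma}{B\sqrt n},\quad A:=\Sigma+\lambda I,\quad\hat A:=\frac1n\sum_iX_iX_i^\top+\lambda I,\quad\hat w:=\hat A^{-1}\frac1n\sum_iX_iZ_i .
\]
Unbiasedness gives $\E[XZ]=\Sigma w^*$. Hence $w_\lambda:=A^{-1}\Sigma w^*$ minimizes $\E(Z-\langle w,X\rangle)^2+\lambda\|w\|^2$. Comparing with $w=0$ shows that $\E(Z-\langle w_\lambda,X\rangle)^2\le\E Z^2$. So the vector
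\[
\zeta:=\frac1n\sum_iX_i(Z_i-\langle w_\lambda,X_i\rangle)-\lambda w_\lambda
\]
has mean zero and satisfies $\E\|\zeta\|^2\le\E Z^2/n$. Since $\hat w-w_\lambda=\hat A^{-1}\zeta$,
\[
\Sigma^{1/2}(\hat w-w^*)=\Sigma^{1/2}A^{-1}(\zeta-\lambda w^*)+\xi,\qquad\xi:=\Sigma^{1/2}(\hat A^{-1}-A^{-1})\zeta .
\]
We have $\|\Sigma^{1/2}A^{-1}\|^2\le\sup_{t\ge0}t/(t+\lambda)^2=1/(4\lambda)$. The first term thus has second moment at most
\begin{equation}\label{eq:ridge}
\frac{\E Z^2}{4n\lambda}+\frac{\lambda B^2}4=(1+o(1))\,\frac{B\sigma}{2\sqrt n}.
\end{equation}
It remains to prove $\E\|\xi\|^2=o(n^{-1/2})$, uniformly in $d$ and $D$.

We use the matrix Bernstein inequality \cite[Theorem 7.7.1]{Tro15}. Suppose that the $W_i$ are independent, symmetric and centered, with $\|W_i\|\le L$ and $\sum_i\E W_i^2\preceq\Gamma$. Then for $t\ge\|\Gamma\|^{1/2}+L/3$,
\[
\Pr\Big[\Big\|\sum_iW_i\Big\|\ge t\Big]\le\frac{8\operatorname{tr}\Gamma}{\|\Gamma\|}\exp\Big(-\frac{t^2/2}{\|\Gamma\|+Lt/3}\Big).
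\]
Take $W_i=n^{-1}A^{-1/2}(X_iX_i^\top-\Sigma)A^{-1/2}$ and $W=\sum_iW_i$, so that $\hat A=A^{1/2}(I+W)A^{1/2}$. We may take $L=1/(n\lambda)$, and we have $\sum_i\E W_i^2\preceq L\,\Sigma A^{-1}$. Let $\Gamma$ be $L\,\Sigma A^{-1}$ with one top eigenvalue raised to $L$. Then $\operatorname{tr}\Gamma/\|\Gamma\|\le1+1/\lambda$, because $\operatorname{tr}\Sigma\le1$. With $t=n^{-1/8}$, we get $\Pr[\|W\|\ge t]\le\exp(-\Omega(n^{1/4}))$.

When $\|W\|<t\le1/2$, we have $\|\xi\|\le2t\lambda^{-1/2}\|\zeta\|$. This event contributes $O(t^2/(n\lambda))=o(n^{-1/2})$ to $\E\|\xi\|^2$. On its complement, use $\|\xi\|\le2\|\zeta\|/\lambda$. That event depends only on the features, and $\E[\|\zeta\|^2\mid X_{1:n}]=O(1)$ since $\|w_\lambda\|\le B$. Its contribution is $O(n)\exp(-\Omega(n^{1/4}))$. This proves the upper bound.

\paragraph{Unknown prior.}
Let $\gY$ be finite. Spend the first $\lceil\sqrt n\,\rceil$ labels on an $\eps$-DP Laplace histogram, and release the resulting consistent estimate $\hat P$ of $P$. On the other labels, use a randomizer that is unbiased on $\gY$ and within $1/n$ of optimal for $\hat P$. Compute $\lambda$ from its second moment under $\hat P$.

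By DP and comparison with the two-output randomizer, such nearly optimal randomizers have $\max_y\E[Z^2\mid Y=y]=O(1)$, uniformly over priors. They also have $\min_y\E[Z^2\mid Y=y]\ge e^{-\eps}\max_yy^2>0$. So the second moments under $P$ and under $\hat P$ are both $\sigma^2+O(\|\hat P-P\|_1+1/n)$, and both lie in a fixed compact subset of $(0,\infty)$. Apply the argument above conditionally on $\hat P$, and use bounded convergence in \eqref{eq:ridge}. \qed

\section{Optimality for Every Distribution}\label{apx:instance}

We prove the three parts of Theorem~\ref{thm:instance}.

\subsection{Proof of Part (a)}

\paragraph{Choosing $Q$.}
Fix a basis $g_1,\dots,g_{k-1}$ of the functions on $\gY$ with $P$-mean zero, and let $P_t:=(1+\sum_lt_lg_l)P$. Fix a compactly supported $C^1$ density $\pi$ on $\R$ with finite Fisher information. Let the variables $n^{1/3}t_l$ be independent with density $\pi$. For large $n$, define $Q_n:=\E_t\,Q_{M_n,P_t}\in\gQ$. Pass to a further subsequence on which $Q_n$ converges, and call the limit $Q$. This construction uses only $P$ and the messages.

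\paragraph{Bounding the risk.}
Now fix $D$ and $\theta$. Choose any bounded functions $s_1,\dots,s_m$ with $D$-mean zero. Write $s_j=\sum_l\alpha_{jl}g_l(Y)+h_j(X,Y)$ with $\E[h_j\mid Y]=0$, and define
\[
\frac{dD_{t,u}}{dD}:=\Big(1+\sum_lt_lg_l\Big)\Big(1+\sum_ju_jh_j\Big).
\]
The prior of $D_{t,u}$ is $P_t$. Draw the $u_j$ independently, with the same law as the $t_l$. For large $n$, all the resulting distributions lie in the neighborhood that defines $\gR_n(D)$.

Differentiate in the direction $(\alpha_{j\cdot},e_j)$. Uniformly in $(t,u)$, the score is $s_j+O(n^{-1/3})$ and the derivative of $\theta_j(D_{t,u})$ is $\E_D[\psi_js_j]+o(1)$. By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:stability}, the Fisher information is at most $n(J_D(Q_{M_n,P_t};s_j)+o(1))$. Since $J_D$ is affine in the randomizer, the average information is at most $n(J_D(Q;s_j)+o(1))$. The density of $(t,u)$ has Fisher information $O(n^{2/3})=o(n)$.

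Apply \eqref{eq:vt} and the inequality $a^2/b\ge2a-b$ to get
\[
n\,\E\big(\hat\theta_j-\theta_j(D_{t,u})\big)^2\ \ge\ 2\,\E_D[\psi_js_j]-J_D(Q;s_j)-o(1).
\]
(For $s_j=0$ this is trivial.) The sum of the left sides over $j$ is at most $\gR_n(D)$. Take the lower limit, then the supremum over $s_1,\dots,s_m$, and apply Lemma~\ref{lem:duality}. \qed

\subsection{Proof of Part (b)}

\paragraph{Privacy.}
A label with $i\le n_0$ is used only through $Q$. For the other labels, note that $Q_\gamma(z\mid y)\ge c_z$, and that two entries of column $z$ of $Q_\gamma$ differ by at most $(1-\gamma)(e^\eps-1)c_z$. Their ratio is therefore at most
\[
1+(1-\gamma)(e^\eps-1)=e^\eps(1-\eps')\le e^{\eps-\eps'} .
\]
For fixed $Z_{1:n}$, changing one label changes the counts by at most $2$ in $\ell_1$ norm. So the table is $\eps'$-DP given $Z_{1:n}$, and adaptive composition shows that the message is $\eps$-DP.

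\paragraph{A countable family of candidates.}
First let $\phi$ be scalar. Call a bounded pair $(a,b)$ \emph{valid} if
\begin{equation}\label{eq:valid}
\sum_zQ(z\mid y)\,\big(a(x,z)+b(y,z)\big)=\phi(x,y)\qquad\text{for all }x,y .
\end{equation}
Let $Q^+$ be a right inverse of $Q$, and put $a_0(x,\cdot):=Q^+\phi(x,\cdot)$. Then $(a_0,0)$ is valid.

Suppose that $D$ is positive and that $a+b\in\gH$ has conditional mean $\phi$. Then \eqref{eq:valid} holds for almost all $x$ and all $y$. Let $\beta_y:=\sum_zQ(z\mid y)b(y,z)$, and move the function $Q^+\beta$ of $z$ from $b$ to $a$. The sum $a+b$ is unchanged, and now
\begin{equation}\label{eq:normal}
\sum_zQ(z\mid y)\,b(y,z)=0\ \text{ for all }y,\qquad a(x,\cdot)-a_0(x,\cdot)\in\ker Q\ \text{ for almost all }x .
\end{equation}

Fix a countable algebra generating the $\sigma$-algebra of $\gX$. Let $a-a_0$ range over the simple functions on this algebra with values in a countable dense subset of $\ker Q$. Let $b$ range over a countable dense subset of the solutions of the first condition in \eqref{eq:normal}. This gives a sequence of valid pairs $(a_j,b_j)_{j\ge1}$ that does not depend on $D$. For every positive $D$, the sums $g_j:=a_j+b_j$ are dense in the closed affine set $\{g\in\gH:\E[g\mid X,Y]=\phi\}$.

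Let $\phi^\star$ be the element of least norm in that set. All its elements have the same mean, so $\Var(\phi^\star)=V_D(Q;\phi)$. Moreover,
\begin{equation}\label{eq:pythagoras}
\E_D(g_j-\phi^\star)^2=\E_Dg_j^2-\E_D(\phi^\star)^2 .
\end{equation}
Here and below, $\E_D$ includes the draw $Z\sim Q(\cdot\mid Y)$. The map $\phi\mapsto\phi^\star$ gives the minimum-norm solution of a linear equation, so it is linear. It also fixes the constants.

\paragraph{Selecting a candidate.}
From now on, the data come from some $D'$ with $|dD'/dD-1|\le n^{-1/4}$. All estimates are uniform in $D'$.

Consider the indices $j\le\log n$ with $\|a_j\|_\infty+\|b_j\|_\infty\le\log n$. Every index is eventually included. Let $f_j(x,y):=\sum_zQ(z\mid y)g_j(x,y,z)^2$. The average of $(Q^+f_j(X_i,\cdot))(Z_i)$ over $i\le n_0$ is an unbiased estimate of $\E_{D'}g_j^2$, with standard deviation $O(n^{-1/4}\log^2n)$. Also $|\E_{D'}g_j^2-\E_Dg_j^2|\le n^{-1/4}\log^2n$.

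Let $\hat\jmath$ minimize the estimate. As estimates of the $\E_Dg_j^2$, these averages have expected maximum error $O(n^{-1/4}\log^3n)$. By density and \eqref{eq:pythagoras},
\begin{equation}\label{eq:selected}
\E\,\|g_{\hat\jmath}-\phi^\star\|_{L^2(D\otimes Q)}^2\to0 .
\end{equation}

\paragraph{The estimator.}
For a function $c(z)$, put
\[
c^\gamma(z):=\frac{c(z)-\gamma\sum_{z'}Q(z'\mid y_\circ)\,c(z')}{1-\gamma},
\]
so that $Q_\gamma c^\gamma=Qc$. Apply this operation to the last argument of $a_{\hat\jmath}$ and of $b_{\hat\jmath}$, and set
\[
\hat\mu:=\frac1{n-n_0}\Big(\sum_{i>n_0}a^\gamma_{\hat\jmath}(X_i,Z_i)+\sum_{y,z}b^\gamma_{\hat\jmath}(y,z)\,T_{y,z}\Big).
\]
For vector $\phi$, carry out the selection and form this estimate in each coordinate. Output $\hat\theta:=F(\hat\mu)$.

Condition on the first $n_0$ examples. Then $\hat\mu$ is an average of independent copies of $a^\gamma_{\hat\jmath}+b^\gamma_{\hat\jmath}$, plus an independent centered Laplace term. By \eqref{eq:valid}, its mean is $\mu':=\E_{D'}\phi$. The Laplace term has $L^4$ norm $O(\log n/(n\gamma))=o(n^{-1/2})$.

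Each summand is $O(\log n)$ and differs from $g_{\hat\jmath}$ by $O(\gamma\log n)$. Its argument has law $D'\otimes Q_\gamma$, whose density with respect to $D\otimes Q$ is $1+O(n^{-1/4})$. Together with \eqref{eq:selected}, these facts give
\[
n\,\E(\hat\mu-\mu')(\hat\mu-\mu')^\top\to\Cov_D(\phi^\star),\qquad\E\|\hat\mu-\mu'\|^4=O(n^{-2}\log^4n).
\]
By Taylor's theorem, $\hat\theta-\theta(D')=F'(\mu')(\hat\mu-\mu')+O(\|\hat\mu-\mu'\|^2)$. Also $\mu'\to\mu:=\E_D\phi$. Using the linearity of $\phi\mapsto\phi^\star$, we conclude that
\[
\gR_n(D)\to\E_D\|F'(\mu)(\phi^\star-\mu)\|^2=\E_D\|\psi^\star\|^2=V_D(Q;\psi).
\]
This proves (b). \qed

\subsection{Proof of Part (c)}

The columns of $Q'$ include positive multiples of the $k$ linearly independent vectors $v_{\{y\}}$. Since $J_D$ is affine and nonnegative, $J_D(Q';s)\ge(1-\eta)J_D(Q;s)$. Substitute this into Lemma~\ref{lem:duality} and rescale $s$. \qed

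\section{Binary Labels}\label{apx:binary}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Write $v_0=v_{\{y_0\}}$ and $v_1=v_{\{y_1\}}$. In any $Q\in\gQ$, normalization forces these two columns to have equal weights. The other two columns are multiples of $v_0+v_1$, and $r(v_0+v_1)\ge r(v_0)+r(v_1)$. By \eqref{eq:affine}, $J_D(Q;s)\le J_D(\RR;s)$. Lemma~\ref{lem:duality} then gives $V_D(Q;\psi)\ge V_D(\RR;\psi)$. By Theorem~\ref{thm:instance}, it remains only to compute $V_D(\RR;\psi)$ for scalar $\psi$.

Let $U:=\one\{Y=y_1\}$, and let $\hat U$ be the unique function of $Z$ with $\E[\hat U\mid Y]=U$. Then $\Var(\hat U\mid Y)=\kappa$. The matrix $\RR$ is invertible, so \eqref{eq:normal} forces $a=\psi(X,y_0)+\Delta(X)\hat U$ and $b=-c(Y)(\hat U-U)$, where $c$ is arbitrary. Hence
\[
a+b=\psi(X,Y)+(\Delta(X)-c(Y))(\hat U-U).
\]
Its variance is $\E\psi^2+\kappa\,\E(\Delta(X)-c(Y))^2$, which is least for $c(Y)=\E[\Delta(X)\mid Y]$.
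\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separation}]
Here $\psi=XY-\rho$ and $\Delta(x)=2x$. Also $\E\psi^2=\Var(X\mid Y)=1-\rho^2$. The first claim follows from Corollary~\ref{cor:binary}.

For the second, we recall why a local protocol on bits is a post-processing of randomized response \cite{KOV15}. Fix the features and include any public coins in the transcript. The likelihood of a transcript $\tau$ factorizes as $\prod_if_i(\tau,y_i)$. By $\eps$-DP, for almost every $\tau$ each $f_i(\tau,\cdot)$ is a nonnegative combination of the two columns of $\RR$. The law of the transcript is therefore $\sum_z\RR^{\otimes n}(z\mid y)K_z$ for nonnegative measures $K_z$. Each $K_z$ has mass one, because $\RR^{\otimes n}$ is invertible.

It thus suffices to consider estimators based on the pairs $(X_i,Z_i)$, where $Z_i\in\{-1,1\}$ is the output of $\RR$. These are uniform signs with correlation $t\rho$, where $t=\tanh(\eps/2)$. Each pair has Fisher information $t^2/(1-t^2\rho^2)$ about $\rho$. Apply \eqref{eq:vt} with a density of width $n^{-1/3}$ around $\rho$. This gives $\liminf\gR_n(D)\ge t^{-2}-\rho^2=(1-\rho^2)+4\kappa$.
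\end{proof}

\end{document}
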